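# Tight Bounds for Learning-Augmented Frequent Directions by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand, Chen, Gollapudi, Silwal and Wu (ICLR'25) determined the weighted error of Frequent Directions on Zipfian matrices, with and without predictions of the top singular vectors. Their analysis uses a residual error guarantee for the sketch, a cross-term identity, and adversarial games against the Misra-Gries algorithm.

We give a shorter, self-contained proof. With predictions, the upper bound is read off from one matrix inequality and the lower bound follows from rank-nullity. No hard instance is needed, because the lower bound holds on every Zipfian input. Without predictions, a trace computation shows that the sorted stream is a worst case. The bounds for Misra-Gries follow as special cases.

## 1 Introduction

A streaming algorithm that is told in advance which parts of its input are heavy can store those parts exactly and sketch the rest. Hsu et al. (2019) showed that this improves frequency estimation on power-law data. Aamand et al. (2025) carried the idea to streams of vectors in $\mathbb R^d$, where the predictions are directions and the sketch has $m$ rows.

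Their main theorem gives the exact order of the error of Frequent Directions with perfect predictions. A companion theorem does the same without predictions. We reprove both, including the lower bounds (Table 1).

| Algorithm | Weighted error, in units of $\frac{\Vert A\Vert_F^2}{m(\ln d)^2}$ | Our lower bound holds on | Aamand et al. (2025) | Analysis |
|---|---|---|---|---|
| Frequent Directions | $\Theta\big(\ln\frac{m}{\ln(2d/m)}\cdot\ln\frac dm\big)$ | every sorted stream | Theorem 3.3 | Theorem 3.1 |
| Learned Frequent Directions | $\Theta(1)$ | every stream | Theorem 3.4 | Theorem 3.2 |

*Table 1: Bounds for an input matrix $A$ with $\sigma_i^2\propto 1/i$. Theorem 3.1 also covers the parameter ranges in which the first formula degenerates.*

**Our Contributions**

- We prove the learned bound from two properties of Frequent Directions: it never overestimates, and it has few rows. The lower bound applies to every sketch with these properties.
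- For the algorithm without predictions, we replace an adaptive adversary by the sorted stream and a trace inequality.
- We work directly with matrices, so Misra-Gries needs no separate analysis (Corollary 3.3).

**Related Work**

Frequent Directions is due to Liberty (2013) and generalizes the algorithm of Misra and Gries (1982). Residual error bounds were proved for counters by Berinde et al. (2010), and for matrices by Ghashami and Phillips (2014) and Ghashami et al. (2016). Liberty (2022) gave a very short proof of the matrix bound. Our Proposition 2.1 and our upper bound on the total shrinkage follow Section 2.1 of Ghashami et al. (2016).

The closest work is Aamand et al. (2025). We keep their way of summing the errors in the upper bounds, and their idea of sending heavy items first in the lower bound without predictions. For frequency estimation, Schmierer and Bercea (2026, Theorem 5.1) observe that the learned upper bound is attained by counting the predicted items and answering zero elsewhere. That result does not address matrices or lower bounds.

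Our dimension count is the classical one behind the Courant–Fischer and Eckart–Young theorems. It is a linear-algebraic version of the pigeonhole step that ends the learned Misra-Gries lower bound of Aamand et al. (2025).

**Organization**

Section 2 defines the problem and the classical algorithm. Section 3 describes the learned algorithm, states the results, and proves the main theorem in full. Appendix A proves the bound without predictions.

## 2 Preliminaries

**Direction Frequency.** The rows of $A\in\mathbb R^{n\times d}$ arrive one at a time. Let $G=A^TA$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$ and orthonormal eigenvectors $v_1,\dots,v_d$. A sketch $B$ estimates the frequency $\Vert Av\Vert_2^2$ of a unit vector $v$ by $\Vert Bv\Vert_2^2$. Put
$$E=G-B^TB,\qquad \eta_i=v_i^TEv_i .$$
The weighted error is
$$\mathcal Err=\sum_{i=1}^d\frac{\sigma_i^2}{\Vert A\Vert_F^2}\,|\eta_i| .$$
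We write $X\preceq Y$ when $Y-X$ is positive semidefinite.

**Zipfian Distribution.** A stream is *Zipfian* if $\sigma_i^2\propto 1/i$ for $i\in[d]$. It is *sorted* if it consists of multiples of $v_1$, followed by multiples of $v_2$, and so on. An example is $\sigma_1v_1,\dots,\sigma_dv_d$.

For the algorithms below, rescaling $A$ leaves $\mathcal Err/\Vert A\Vert_F^2$ unchanged. In all proofs about Zipfian streams we therefore take $\sigma_i^2=1/i$. With $H_j=\sum_{i\le j}1/i$, this gives $\Vert A\Vert_F^2=H_d$ and
$$\mathcal Err=W\cdot\frac{\Vert A\Vert_F^2}{H_d^2},\qquad\text{where}\quad W=\sum_{i=1}^d\frac{|\eta_i|}{i}.$$
Since $H_d=\Theta(\ln d)$, it suffices to estimate $W$.

**Misra-Gries and Frequent Directions Algorithms.** We describe the usual SVD step by its effect on $B^TB$.

> **Algorithm 1: Frequent Directions**, with parameters $1\le\tau\le m\le d$.
>
> *Initialization.* Let $B$ have no rows.
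>
> *Update.* Append the new row to $B$. If $B$ now has $m$ rows, *shrink* it as follows. Let $\delta$ be the $\tau$-th largest eigenvalue of $B^TB$. Replace each eigenvalue $\mu$ by $\max(\mu-\delta,0)$, keeping the eigenvectors. Store the result with one row per nonzero eigenvalue.
>
> *Return.* Output $B$, which has fewer than $m$ rows.

Frequency estimation is the case in which element $i\in[d]$ is encoded as the $i$-th standard basis vector. Then $G$ is the diagonal matrix of frequencies and $\Vert A\Vert_F^2=n$. The matrix $B^TB$ is also diagonal, and its entries are the Misra-Gries counters.

**Proposition 2.1** (cf. Ghashami et al., 2016). *Let $\Delta$ be the sum of the values $\delta$ over all shrinks of Algorithm 1. On any input:*

*(a) $0\preceq E\preceq G$;*

*(b) $E\preceq\Delta I$ and $\tau\Delta\le\operatorname{tr}E\le m\Delta$.*

*Proof.* Appending a row changes $G$ and $B^TB$ equally, so $E$ is the sum of the matrices removed by the shrinks. One such matrix has eigenvalues $\min(\mu,\delta)$. These lie in $[0,\delta]$, at least $\tau$ of them equal $\delta$, and at most $m$ are nonzero. Summing over the shrinks gives (b) and $E\succeq0$. Finally, $G-E=B^TB\succeq0$. $\square$

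The main theorem uses only part (a).

## 3 Learning-Augmented Frequent Directions

An oracle supplies a matrix $P\in\mathbb R^{d\times k}$ with orthonormal columns; Aamand et al. (2025) write $m_L$ for $k$. Let $\Pi=PP^T$. The oracle is *perfect* if the columns of $P$ span the same space as $v_1,\dots,v_k$.

> **Algorithm 2: Learned Frequent Directions**, with $1\le k<m/2$ and $m\le d$.
>
> *Initialization.* Set $M=0\in\mathbb R^{k\times k}$. Start Algorithm 1 with $m-2k$ rows and any threshold.
>
> *Update.* On input $a$, add $(P^Ta)(P^Ta)^T$ to $M$ and pass $(I-\Pi)a$ to Algorithm 1.
>
> *Return.* Stack $B_\downarrow=M^{1/2}P^T$ on the output $B_\perp$ of Algorithm 1 to form $B$.

The matrices $P$, $M$ and $B_\perp$ fit in $md$ words. The output has at most $m-k$ rows, and the predicted component is stored exactly: $B_\downarrow^TB_\downarrow=\Pi G\Pi$. Exact storage is also what the proof of Aamand et al. (2025) uses. Their pseudocode needs a small correction to provide it, which we explain at the end of this section.

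### 3.1 Theoretical Analysis

We begin with the bound without predictions.

**Theorem 3.1** (Error of Frequent Directions). *Let $2\le\tau\le m\le d$ with $\tau=\Omega(m)$, and put $L=\ln(2d/m)$ and $t=\lceil m/L\rceil$. On every Zipfian stream, Algorithm 1 has*
$$\mathcal Err=O\!\left(\frac{H_t}{t}\cdot\frac{\Vert A\Vert_F^2}{(\ln d)^2}\right),$$
*and a matching lower bound holds on every sorted Zipfian stream. In particular, if $d/m$ and $m/L$ are at least $1+\varepsilon$ for a fixed $\varepsilon>0$, the worst-case error is*
$$\Theta\!\left(\Big(\ln\frac{m}{\ln\frac{2d}{m}}\Big)\cdot\frac{\ln\frac dm}{(\ln d)^2}\cdot\frac{\Vert A\Vert_F^2}{m}\right).\tag{1}$$

This includes both thresholds used by Aamand et al. (2025), $\tau=m$ and $\tau=m/2$. Their formula (1) vanishes at $d=m$ and at $m=L$, so a restriction of its range is implicit in their statement. The first formula holds throughout.

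*Proof Sketch.* Every stream has $\eta_i\le\min(1/i,\Delta)$, and a sorted stream has equality for $i<\tau$. The two trace inequalities of Proposition 2.1 give $\Delta=O(L/m)$ in general and $\Delta=\Omega(L/m)$ on a sorted stream. Summing over $i$ gives the result. The complete proof is in Appendix A.

The main theorem is the following.

**Theorem 3.2** (Error of Learned Frequent Directions). *On every Zipfian stream, Algorithm 2 with a perfect oracle satisfies*
$$\frac{k}{m^2}\cdot\frac{\Vert A\Vert_F^2}{H_d^2}\;\le\;\mathcal Err\;\le\;\frac1k\cdot\frac{\Vert A\Vert_F^2}{H_d^2}.$$
*Hence for $k=\Theta(m)$, such as the choice $k=m/3$ of Aamand et al. (2025),*
$$\mathcal Err=\Theta\!\left(\frac1{(\ln d)^2}\cdot\frac{\Vert A\Vert_F^2}{m}\right).$$

*Proof.* Since $\Pi$ projects onto the span of $v_1,\dots,v_k$, the rows passed to Algorithm 1 have Gram matrix
$$G_\perp=(I-\Pi)G(I-\Pi)=\sum_{i>k}\tfrac1i\,v_iv_i^T=G-\Pi G\Pi .$$
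Thus $E=G_\perp-B_\perp^TB_\perp$, and Proposition 2.1(a) gives
$$0\preceq E\preceq G_\perp.\tag{2}$$

*Upper Bound.* By (2), $\eta_i=0$ for $i\le k$, and $0\le\eta_i\le1/i$ for $i>k$. So $W\le\sum_{i>k}1/i^2\le1/k$.

*Lower Bound.* Let $V=\operatorname{span}(v_1,\dots,v_m)$. As $B$ has at most $m-k$ rows, its kernel meets $V$ in dimension at least $k$. Choose an orthonormal basis $u_1,\dots,u_m$ of $V$ with $Bu_1=\dots=Bu_k=0$. For $j\le k$ we have $u_j^TEu_j=u_j^TGu_j\ge1/m$, because $u_j\in V$. Since $E\succeq0$ and the trace of a quadratic form on $V$ is the same in every orthonormal basis,
$$W\;\ge\;\frac1m\sum_{i=1}^m v_i^TEv_i\;=\;\frac1m\sum_{j=1}^m u_j^TEu_j\;\ge\;\frac{k}{m^2}.\qquad\square$$

The lower bound used only $E\succeq0$ and the number of rows. If $B$ is any matrix with at most $r$ rows and $B^TB\preceq G$, the same argument in $\operatorname{span}(v_1,\dots,v_s)$ gives
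$$W\ge\frac{s-r}{s^2}\qquad(r<s\le d).$$
When $d\ge(1+\varepsilon)m$, take $r=m$ and $s=\lceil(1+\varepsilon)m\rceil$. Then $W=\Omega(1/m)$, however the $m$ rows are divided between predicted and other directions.

Specializing to basis vectors recovers Theorems 3.1 and 3.2 of Aamand et al. (2025).

**Corollary 3.3** (Error of Misra-Gries and Learned Misra-Gries). *Consider $n$ elements of $[d]$ with frequencies $f(i)\propto1/i$, and parameters as above. Misra-Gries with $m$ counters obeys the bounds of Theorem 3.1, with $n$ in place of $\Vert A\Vert_F^2$. Learned Misra-Gries with a perfect oracle and $k=\Theta(m)$ has error $\Theta\big(n/(m(\ln d)^2)\big)$ in every arrival order.*

*Proof.* Encode the elements and the predictions as standard basis vectors. Then $M$ holds the exact counts of the predicted elements. These elements reach Algorithm 1 as zero rows, and the proof of Theorem 3.2 is unaffected if such rows are skipped. For the lower bound without predictions, listing all copies of $1$, then all copies of $2$, and so on, gives a sorted stream. $\square$

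**Comparison with Previous Work.** For the learned upper bound, Aamand et al. (2025) derive a cross-term identity for arbitrary predictions (their Lemma D.1) and then show that the cross terms vanish. They also invoke the residual guarantee for Frequent Directions (their Proposition 2.2). Inequality (2) replaces these steps.

They obtain each lower bound by reducing to Misra-Gries and setting up a game in which an adversary watches the counters. Theorem 3.2 needs neither a reduction nor a special input, and Theorem 3.1 uses an order fixed in advance. Their robustness results for imperfect predictions are separate from these theorems, and we do not revisit them.

**Storing the Predicted Component.** The pseudocode of Aamand et al. (2025) sketches the predicted component by Algorithm 1 with $k$ rows and threshold $k/2$, while their proof treats that sketch as exact. With this literal threshold the claimed bound fails. For even $k$, on the stream $\sigma_1v_1,\dots,\sigma_dv_d$, the first shrink has $\delta=2/k$. Hence $\eta_i\ge2/k$ for $i\le k/2$, and $W\ge2H_{k/2}/k$, which is too large by a factor of order $\ln m$.

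Algorithm 2 follows the exact storage assumed in their proof and used in their learned Misra-Gries, within the same space. Equivalently, one can give that instance $k+1$ rows and threshold $k+1$, so that every $\delta$ is zero.

## Appendix A: Analysis of Frequent Directions

*Proof of Theorem 3.1.* By Proposition 2.1, every Zipfian stream satisfies
$$0\le\eta_i\le\min(1/i,\Delta),\qquad \tau\Delta\le\sum_{i=1}^d\eta_i\le m\Delta.\tag{3}$$

*Upper Bound.* Let $h=\lfloor\tau/2\rfloor=\Omega(m)$. Bounding $\eta_i$ by $\Delta$ for $i\le h$ and by $1/i$ otherwise gives
$$\tau\Delta\le\tfrac12\tau\Delta+\ln(d/h).$$
Since $\ln(d/h)=L+O(1)$ and $L\ge\ln2$, we get $\Delta=O(L/m)$. As $t\le2\max(1,m/L)$, it follows that $\eta_i\le\min(1,\Delta)=O(1/t)$ for all $i$. Therefore
$$W\le\sum_{i\le t}\frac{O(1/t)}{i}+\sum_{i>t}\frac1{i^2}=O(H_t/t).$$

*Lower Bound.* On a sorted stream, $B^TB$ is always diagonal in the basis $v_1,\dots,v_d$. Call its diagonal entries counters. Until a multiple of $v_\tau$ arrives, fewer than $\tau$ counters are nonzero, so every shrink has $\delta=0$. Thus counter $i<\tau$ reaches $1/i$ before any positive shrink and is never increased again. It ends at $\max(1/i-\Delta,0)$, so
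$$\eta_i=\min(1/i,\Delta)\qquad(i<\tau).\tag{4}$$

At the end, fewer than $m$ counters are nonzero, and each zero counter has $\eta_i=1/i$. One of the first $m$ counters is zero, so (3) gives $m\Delta\ge1$. Summing over all zero counters, (3) also gives
$$m\Delta\ge\sum_{i=m}^d\frac1i\ge\ln\frac dm .$$
Adding the two bounds yields $2m\Delta\ge L$, so $\Delta\ge1/(2t)$.

Let $q=\min(t,\tau-1)$. By (4), $\eta_i\ge1/(2t)$ for $i\le q$, and hence $W\ge H_q/(2t)$. Since $t\le2m$ and $\tau-1=\Omega(m)$, we have $t/q=O(1)$. So $H_t\le H_q+\ln(t/q)=O(H_q)$, which proves $W=\Omega(H_t/t)$.

*Formula (1).* If $m/L\ge1+\varepsilon$, then $t=\Theta(m/L)$ and $H_t=\Theta(\ln(m/L))$. If also $d/m\ge1+\varepsilon$, then $L=\Theta(\ln(d/m))$. Substituting gives (1). In this range the inner $\ln(2d/m)$ in (1) may equally be written $\ln(d/m)$, as in the Misra-Gries statement of Aamand et al. (2025). $\square$
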